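# Regression with Rough, Independent Common Shocks: Structural Slopes from One Cross-Section and a Threshold at Two Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the slope of a structural regression function can be learned from one cross-section when common shocks move both the regressors and the error through an unobserved characteristic. No external instrument, group label or location is available. The error shock is additive and bounded, and may depend arbitrarily on the other shocks. The conditional density of the $k$ regressors is a combination of independent random functions that obey a second-moment bound, and its smoothness is exactly $\gamma>0$. The regression function has Hölder smoothness $\beta>\max\{1,\gamma+k/2\}$.

Over this class, the slope at a point can be estimated consistently if and only if $k\ge2$. The minimax rate is $N_n^{-(\beta-1)/(2\beta-2+k)}$, where $N_n=1$ for one regressor, $N_n=\log n$ for two, and $N_n=n^{(k-2)/(2\gamma+k)}$ for three or more. For linear regression it is $N_n^{-1/2}$. The optimal estimator uses the fine-scale gradient of the conditional density as an instrument.

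**JEL Classifications:** C13, C14, C21.

**Keywords:** common shocks, endogeneity, nonparametric regression, conditional densities, minimax rates.

## 1 Introduction

A cross-section contains one draw of the common shocks, however many individuals it covers. Andrews (2005) shows that least squares is therefore consistent only if regressors and errors are uncorrelated given the shocks. Souza-Rodrigues (2016) studies the nonparametric problem, allowing shocks to be random functions of unobserved characteristics. He gives conditions under which the regressors have a density given the shocks, and proves that kernel regression converges to the regression function given the shocks.

That limit is usually not the object of economic interest. Suppose individuals belong to unobserved markets, and each market receives a shock that changes its outcome level and its distribution of regressors. The mix of markets then varies with the regressors, and the kernel estimator reports this variation as part of the slope. Souza-Rodrigues recovers the structural slope when the conditional mean of the error loadings does not vary with the regressors. This paper studies the case in which it does.

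We find that the conditional density can itself serve as an instrument. Two properties are needed. The density must be built from independent random functions, and its realization must vary at all fine scales. We call the second property roughness, although any finite degree of differentiability is allowed. If the error shock is additive and bounded and the regression function is sufficiently smooth, the answer depends on the number $k$ of regressors (Theorem 1):

- With $k=1$, no estimator of the slope is consistent throughout the model.
- With $k=2$, the slope is consistently estimable, and the optimal rate is logarithmic.
- With $k\ge3$, the optimal rate is polynomial.

The upper and lower bounds agree up to constants. Consistency does not come from averaging over many markets, since there may be only two. Nor does it require a distributional assumption on the idiosyncratic error, so outcomes may be binary.

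Two further results go beyond this model. With finitely many markets and nonseparable shocks, a local linear version of the estimator approximates a matrix-weighted average of the within-market slopes (Proposition 1). The method also works in a linear model whose regressors, at least three, are fractional Brownian functions of an unobserved scalar (Proposition 2, for Hurst index at most $1/2$ and an independent error shock satisfying an increment condition). That model includes cases with no conditional density.

Existing remedies for correlated loadings use additional information. Pesaran (2006), Bai (2009) and Chen and Freeman (2026) use long panels. Druckenmiller and Hsiang (2018) and Müller and Watson (2024) use observed locations. Methods without external instruments restrict the distribution or the higher moments of the unobservables (Ebbes et al. (2005), Lewbel (2012), Nath and Yuan (2026)).

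The closest work in aim is that of Datta and Stein (2025); see also Huang (2026). They determine, in terms of roughness, when a slope can be estimated from one realization of spatially confounded random fields. Their estimators difference over nearby locations, so the index of the shock must be observed. Here the index is hidden. To our knowledge, neither the threshold at two regressors nor the rates above have appeared before.

Several ingredients have precedents. Powell, Stock and Stoker (1989) use a density gradient as an instrument, and we keep only its high frequencies. The cancellation behind this step is related to the observation of Nolte et al. (2004) that instantaneous mixtures of independent sources have a real cross-spectrum. Our roughness condition resembles the self-similarity condition of Giné and Nickl (2010). The lower bound uses a quantitative form of the Hilbert–Schmidt criterion for Gaussian measures (Shale (1962)). The special role of dimension one for the commutators involved is familiar from the theory of loop groups (Pressley and Segal (1986)).

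Section 2 sets out the model. Section 3 defines the estimator and states the results. Section 4 concludes, and the Appendix contains the proofs.

## 2 Regression Model and Rough Conditional Densities

We observe $(Y_i,X_i)\in\mathbb R\times\mathbb R^k$ for $i=1,\dots,n$, where
$$
Y_i=m(X_i)+U_i+\varepsilon_i,\qquad U_i=B(S_i,C). \tag{1}
$$
The characteristic $S_i$ and the common shock $C$ are unobserved and take values in arbitrary measurable spaces. The function $B$ is unknown. The target is the slope $\nabla m(0)$, and $D$ denotes the open unit ball.

Fix $\gamma>0$ and $L\ge1$. Put $\alpha=\gamma+k/2$, fix $\beta>\max\{1,\alpha\}$, and put $d=\lceil\beta\rceil-1$. The Hölder norm of a function is the smallest common bound on its derivatives of orders $0,\dots,d$ and on the $(\beta-d)$-Hölder constants of those of order $d$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^k)$, extending functions on $D$ by zero. Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The operators $\Lambda^s$ and $\Pi_R$ multiply the Fourier transform by $\langle\xi\rangle^s$ and $1\{|\xi|\ge R\}$, respectively. The Sobolev norm of order $s$ is $\|\varphi\|_{(s)}=\|\Lambda^s\varphi\|$. Finally, $w_h(x)=w(x/h)$.

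**Data Generation.** Sampling follows Andrews (2005) and Souza-Rodrigues (2016).

**Assumption 1.** *Given $C$, the vectors $(Y_i,X_i,S_i)$ are i.i.d. Moreover, $|U_i|\le L$, $E[\varepsilon_i|X_i,S_i,C]=0$ and $E[\varepsilon_i^2|X_i,S_i,C]\le L$. The Hölder norm of $m$ on $D$ is at most $L$.*

### 2.1 The Conditional Density as an Instrument

The next two assumptions play the roles of instrument validity and instrument relevance.

**Assumption 2.** *On $D$, the regressors have conditional density*
$$
f(x|S_i,C)=\sum_{j\ge1}\lambda_j(S_i,C)F_j(x), \tag{2}
$$
*where:*

*(i) the $F_j$ are pairwise independent, $\sigma(C)$-measurable random elements of $L^2(D)$;*

*(ii) $E\langle F_j,\varphi\rangle^2\le L\|\varphi\|_{(-\alpha)}^2$ for every $j$ and every $\varphi\in L^2(D)$;*

*(iii) $E[\,|\lambda_j(S_i,C)|\mid C]\le c_j$ for constants with $\sum_jc_j\le L$, and the density $f=f(\cdot|C)$ is at most $L$ on $D$.*

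Part (ii) says that the second moments of each factor are dominated by those of a Matérn field of smoothness $\gamma$. It requires neither Gaussianity nor stationarity. Smooth deterministic factors are allowed.

Since $2\alpha>k$, part (ii) gives $\sup_jE\|F_j\|^2<\infty$. Writing $f_U(x)=f(x)E[U_i|X_i=x,C]$, we therefore have on $D$
$$
f=\sum_jp_jF_j,\qquad f_U=\sum_j\bar p_jF_j,\qquad |p_j|\le c_j,\quad|\bar p_j|\le Lc_j, \tag{3}
$$
where $p_j=E[\lambda_j|C]$ and $\bar p_j=E[\lambda_jU_i|C]$. The regression function given the shock, which is what kernel regression estimates, equals $m+f_U/f$.

Fix a nonzero smooth function $\chi$ supported in $\{|x|\le1/2\}$. Let $\mathcal W$ be the space of products of $\chi$ with polynomials of degree less than $d$.

**Assumption 3.** *For each $R\ge2$ and $h\in[R^{-1/2},1]$, with probability at least $1-L/\log^2R$,*
$$
L^{-1}\|w\|^2\le h^{-k}R^{2\gamma}\|\Pi_R(w_hf)\|^2\le L\|w\|^2\quad\text{for all }w\in\mathcal W. \tag{4}
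$$

Thus the local energy of $f$ above frequency $R$ has exact order $R^{-2\gamma}$. Like a first-stage condition, this restricts only the distribution of the regressors.

**Lemma 1.** *Let $\|\mu\|_{(\alpha)}<\infty$. Let $V$ be a centered Gaussian element of $L^2(D)$ with $E\langle V,\varphi\rangle^2\asymp\|\varphi\|_{(-\alpha)}^2$ on $L^2(D)$. For large enough $L$, the function $\mu+V$ satisfies Assumption 2(ii), and satisfies (4) with probability at least $1-LR^{-1/2}$. The required $L$ depends on $(\mu,V)$ only through a bound on $\|\mu\|_{(\alpha)}$ and the constants in $\asymp$.*

**Example 1 (unobserved markets).** Let $S_i$ take finitely many values, and let $\Pr(S_i=j,X_i\in dx|C)$ be proportional to $F_j(x)dx$ on $D$. Take $F_j$ to be a smooth function bounded away from zero plus a Gaussian Matérn field of smoothness $\gamma$, independently across $j$. Condition each $F_j$ to stay between two positive constants. By Lemma 1, Assumptions 2 and 3 hold for large $L$. The market effects $B(j,C)$ can be any bounded functions of all the shocks.

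Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. Let $\mathcal P_{\rm lin}$ be the subclass in which $m$ is affine on $D$.

## 3 Slope Estimator

Define $R_n=n^{1/(2\alpha)}$ and
$$
N_n=\begin{cases}1,&k=1,\\ \log n,&k=2,\\ n^{(k-2)/(2\gamma+k)}=R_n^{k-2},&k\ge3.\end{cases}
$$
For $\mathcal P$ take $h=N_n^{-1/(2\beta-2+k)}$, and for $\mathcal P_{\rm lin}$ take $h=1$. In both cases put $r_n=(N_nh^k)^{-1/2}$, so that
$$
r_n=N_n^{-(\beta-1)/(2\beta-2+k)}\ \text{ for }\mathcal P,\qquad r_n=N_n^{-1/2}\ \text{ for }\mathcal P_{\rm lin}.
$$

Let $\eta$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $c_\eta=2\|\eta'\|_\infty$, define $M$ by $M^{2\gamma}=2(1+c_\eta)L^2$, and set
$$
a(\xi)=\eta(|\xi|/M)-\eta(2|\xi|).
$$
Let $K_R$ be the even kernel with $\int K_R(z)e^{-i\xi\cdot z}dz=R^{2\gamma}a(\xi/R)$. It passes only frequencies between $R/2$ and $2MR$.

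For $k\ge3$ let $\mathcal R=\{R_n\}$. For $k=2$ let $\mathcal R$ consist of the numbers $2^{-j}R_n\ge R_n^{1/2}$ with $j=0,1,\dots$. Let $K$ be the average of $K_R$ over $R\in\mathcal R$.

Let $\mathcal Q$ be the space of polynomials of degree at most $d$ that vanish at zero. For $q\in\mathcal Q$ put $q^h(x)=hq(x/h)$ and
$$
W_q(x,x')=-\chi_h(x)\chi_h(x')\{\nabla q(x/h)+\nabla q(x'/h)\}\cdot\nabla K(x-x').
$$
The estimator is $\widehat\theta=\nabla\widehat b(0)$, where $\widehat b\in\mathcal Q$ solves the linear instrumental variables equations
$$
\sum_{i\ne j}W_q(X_i,X_j)\{Y_i-\widehat b^{\,h}(X_i)\}=0\quad\text{for all }q\in\mathcal Q. \tag{5}
$$
Set $\widehat b=0$ if the system is singular.

**Theorem 1.** *Let $\mathcal M$ be $\mathcal P$ or $\mathcal P_{\rm lin}$, with the corresponding $h$ and $r_n$.*

1. *If $k\ge2$, then*
$$
\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal M}P\big(|\widehat\theta-\nabla m(0)|>tr_n\big)=0.
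$$

2. *Let $k\ge1$, and let $L$ exceed a constant depending on $(k,\beta,\gamma,\chi)$. There is $c>0$ such that, for every $n\ge3$ and every estimator $\widetilde\theta$,*
$$
\sup_{P\in\mathcal M}P\big(|\widetilde\theta-\nabla m(0)|\ge cr_n\big)\ge1/6.
$$
*The supremum can be restricted to two models with three markets, binary outcomes and $E[U_i|X_i]=0$. For $k=1$ these models do not depend on $n$, so no estimator is consistent under both.*

The main identity is $W_q(x,x')=-W_q(x',x)$. The confounding term in (5) has conditional mean proportional to
$$
\langle f_U,W_qf\rangle=\sum_{j,j'}\bar p_jp_{j'}\langle F_j,W_qF_{j'}\rangle.
$$
Terms with $j=j'$ vanish exactly. The others are small because independent factors are nearly orthogonal at high frequencies. The structural function survives because multiplication by a nonconstant $m$ does not commute with $W_q$.

**Remark 1.** Informally, frequency $\xi$ carries information of order $|\xi|^{-2}$ about the slope, and sampling error hides frequencies above $R_n$. The effective sample size is therefore $\sum_{\xi\in\mathbb Z^k,\,|\xi|\le R_n}\langle\xi\rangle^{-2}\asymp N_n$. This sum diverges exactly when $k\ge2$.

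**Remark 2.** Neither Assumption 2(i) nor Assumption 3 can simply be dropped. Without either one, in every dimension, models with different slopes can generate the same distribution of the data. Examples are given at the end of Section A.4.

**Remark 3.** Souza-Rodrigues (2016, Remark 4) shows that the usual kernel $t$ statistic diverges when the outcome is not mean independent of the shocks. Since Theorem 1.1 is uniform, the ball of radius $tr_n$ around $\widehat\theta$ has any prescribed asymptotic coverage below one, with $t$ depending only on that level and the constants of the class.

### 3.1 Other Forms of Common Shocks

First, let the shocks change the whole regression function in each market.

**Proposition 1.** *Let $k\ge2$ and let $S_i$ take finitely many values. Suppose Assumption 2 holds with $\lambda_j(s,C)=0$ for $s\ne j$, and each $f_j=p_jF_j$ satisfies Assumption 3. Replace (1) by $Y_i=m_{S_i}(X_i)+\varepsilon_i$, where the $m_j$ are $\sigma(C)$-measurable functions of Hölder norm at most $L$, and keep the rest of Assumption 1. Solve (5) with $\mathcal Q$ replaced by the linear functions and with $h=N_n^{-1/(2\beta-2+k)}$. Then*
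$$
\widehat\theta=\Big(\sum_j\Gamma_j\Big)^{-1}\sum_j\Gamma_j\nabla m_j(0)+o_p(1),
$$
*where the $\Gamma_j$ are symmetric $\sigma(C)$-measurable matrices, depending on $n$, that are positive definite with probability approaching one.*

This is the form taken by a fixed-effects estimator with heterogeneous slopes, but no market labels are used.

Next, let the regressors themselves be random functions of a continuous characteristic. Put $I_R(s)=\int_{|\zeta|\le4M}\langle R\zeta\rangle^{-s}d\zeta$. This has order $R^{-\min\{k,s\}}$, with an extra factor $\log R$ when $s=k$.

**Proposition 2.** *Let $X_i=A(S_i)$ and $Y_i=\theta'X_i+B(S_i)+\varepsilon_i$, where:*

*(i) the $k$ coordinates of $A$ are independent standard fractional Brownian motions of index $H\le1/2$;*

*(ii) $B$ is a measurable process independent of $A$, with $E|B(s)-B(t)|^2\le L|s-t|^{2\kappa}$ for some $\kappa\in[0,1]$;*

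*(iii) the $(S_i,\varepsilon_i)$ are i.i.d. and independent of $(A,B)$, with $S_i$ uniform on $[0,1]$, $E[\varepsilon_i|S_i]=0$ and $E[\varepsilon_i^2|S_i]\le L$.*

*Let $\widehat\theta$ solve $\sum_{i\ne j}\nabla K_R(X_i-X_j)(Y_i-\widehat\theta'X_i)=0$. If $R\to\infty$ and $R^{1/H}\le n$, then*
$$
|\widehat\theta-\theta|^2=O_p\Big(R^2I_R\big(\tfrac{1+2\kappa}{H}\big)+n^{-1}R^{2+1/H}I_R\big(\tfrac1H\big)\Big).
$$

A polynomial rate follows whenever $k\ge3$ and $1+2\kappa>2H$. For instance, with three Brownian regressors and a Brownian error shock, $R=n^{1/3}$ gives error $O_p(n^{-1/6})$. This is the classical spurious regression, observed with noise and without its time index. The regressors then have no conditional density, because the range of $A$ is Lebesgue null.

## 4 Conclusion

Common shocks that confound a kernel regression can also supply the variation needed to correct it. Under Assumptions 1–3, this is possible throughout the model exactly when there are at least two regressors, and a linear instrumental variables estimator attains the optimal rate.

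The estimator uses the constants $(\beta,\gamma,L)$. We have not treated adaptive tuning, limit distributions, or the case $\beta\le\gamma+k/2$. We also make no optimality claim for Proposition 2.

## A Appendix: Proofs

Functions are identified with multiplication operators, and $[\rho,T]=\rho T-T\rho$. Constants in $\lesssim$ may depend on the class and on fixed smooth functions, but not on $n$, $R$, $h$ or the particular model.

### A.1 Preliminary Bounds

Here $R\ge1$, $R^{-1/2}\le h\le1$ and $\Pi=\Pi_{R/4}$. The functions $w,w'$ are fixed, smooth and supported in $\{|x|\le1/2\}$.

**Lemma 2.** *(a) $\|\Lambda^{-\alpha}w_h\Pi\|_{\rm op}\lesssim R^{-\alpha}$ and $\|\Lambda^{-\alpha}w_h\Pi\|_{\rm HS}^2\lesssim h^kR^{-2\gamma}$.*

*(b) If $T$ has a Fourier multiplier $t$ vanishing on $|\xi|<R/4$, then*
$$
\|\Lambda^{-\alpha}w_hTw'_h\Lambda^{-\alpha}\|_{\rm HS}^2\lesssim h^k\int|t(\xi)|^2\langle\xi\rangle^{-4\alpha}d\xi.
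$$

*Proof.* Let $G_w=\Lambda^{-\alpha}w_h\Lambda^\alpha\Pi$. Up to a constant, its kernel from frequency $\xi$ to frequency $\xi+\zeta$ is
$$
h^k\widehat w(h\zeta)\,\frac{\langle\xi\rangle^\alpha}{\langle\xi+\zeta\rangle^\alpha}\,1\{|\xi|\ge R/4\}.
$$
If $|\zeta|\le|\xi|/2$, the ratio is at most $2^\alpha$. Otherwise $|\zeta|>R/8$, so $|\xi|<2|\zeta|\le16|h\zeta|^2$.

The kernel is thus bounded by a multiple of $h^k\langle h\zeta\rangle^{2\alpha}|\widehat w(h\zeta)|$. This function of $\zeta$ has integral $\lesssim1$ and squared norm $\lesssim h^k$. Hence $\|G_w\|_{\rm op}\lesssim1$, and $\|G_wT'\|_{\rm HS}^2\lesssim h^k\|t'\|^2$ for any operator $T'$ with multiplier $t'$. The operators in (a) and (b) are $G_w\Lambda^{-\alpha}\Pi$ and $G_w\Lambda^{-2\alpha}TG_{w'}^*$. ∎

Summing Assumption 2(ii) over an orthonormal basis gives $E\|\Pi(w_hF_j)\|^2\le L\|\Lambda^{-\alpha}w_h\Pi\|_{\rm HS}^2$. By (3) and Minkowski's inequality,
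$$
E\|\Pi(w_hg)\|^2\lesssim h^kR^{-2\gamma}\quad\text{for }g\in\{F_j,f,f_U\}. \tag{6}
$$
Let $W$ have a bounded deterministic kernel supported in $D\times D$, and let $j\ne j'$. Conditioning first on $F_{j'}$, we get in the same way
$$
E|\langle F_j,WF_{j'}\rangle|^2\le L\,E\|\Lambda^{-\alpha}WF_{j'}\|^2\le L^2\|\Lambda^{-\alpha}W\Lambda^{-\alpha}\|_{\rm HS}^2. \tag{7}
$$

Let $T_{R,l}$ be convolution with $-\partial_lK_R$. It is skew-adjoint, its norm is $\lesssim R^{1+2\gamma}$, and its multiplier vanishes on $|\xi|<R/2$.

**Lemma 3.** *If $\rho$ has Hölder norm $\lesssim1$ on $\mathbb R^k$, then for $u,v\in L^2$,*
$$
\|\Pi_{R/2}(\rho u)\|\lesssim\|\Pi u\|+R^{-\beta}\|u\|,
$$
$$
|\langle u,[\rho,T_{R,l}]v\rangle|\lesssim R^{2\gamma}\|\nabla\rho\|_\infty\|\Pi u\|\|\Pi v\|+R^{1+2\gamma-\beta}\big(\|u\|\|\Pi v\|+\|v\|\|\Pi u\|\big).
$$

*Proof.* Apply the multiplier $\eta(8|\xi|/R)$ to $\rho$, and call the result $\rho_1$. The corresponding kernel is Schwartz, has integral one and has vanishing higher moments. Hence
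$$
\|\rho-\rho_1\|_\infty\lesssim R^{-\beta},\qquad\|\rho_1\|_\infty\lesssim1,\qquad\|\nabla\rho_1\|_\infty\lesssim\|\nabla\rho\|_\infty.
$$
The part $\rho-\rho_1$ gives the last term of each bound.

Multiplication by $\rho_1$ shifts frequencies by at most $R/4$. Therefore $\Pi_{R/2}\rho_1=\Pi_{R/2}\rho_1\Pi$ and $[\rho_1,T_{R,l}]=\Pi[\rho_1,T_{R,l}]\Pi$. By Young's inequality, this commutator has norm at most $\|\nabla\rho_1\|_\infty\int|z||\nabla K_R(z)|dz\lesssim R^{2\gamma}\|\nabla\rho\|_\infty$. ∎

### A.2 Proof of Theorem 1.1

For large $n$, we have $h\ge R^{-1/2}$ for all $R\in\mathcal R$. When $k\ge3$, this follows from $(k-2)/(2\beta-2+k)<1/2$. When $k=2$, $h$ is a power of $\log n$, and $|\mathcal R|\asymp\log n$.

Since $\mathcal Q$ is finite-dimensional, it suffices to prove moment bounds for fixed $q,b\in\mathcal Q$. Put $u=\chi_hf$ and $v_l=(\partial_lq)_h$. The operator $W_q$ is the average over $\mathcal R$ of
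$$
W_{q,R}=\sum_{l=1}^k\chi_h(v_lT_{R,l}+T_{R,l}v_l)\chi_h.
$$
Skew-adjointness gives, for locally bounded $\rho$,
$$
\langle\rho f,W_{q,R}f\rangle=\sum_l\langle u,[\rho,T_{R,l}](v_lu)\rangle. \tag{8}
$$

For a function $V_i$ of $(Y_i,X_i)$, let $g_V(x)=f(x)E[V_i|X_i=x,C]$ and
$$
\Psi(q;V)=\frac{1}{h^kn(n-1)}\sum_{i\ne j}V_iW_q(X_i,X_j).
$$
Then $E[\Psi(q;V)|C]=h^{-k}\langle g_V,W_qf\rangle$.

Choose $b_*\in\mathcal Q$ so that $m(0)+b_*^h$ is the Taylor polynomial of $m$ of degree $d$. Then $\nabla b_*(0)=\nabla m(0)$. Let $\widetilde\chi\in C_c^\infty(D)$ equal one on $\{|x|\le1/2\}$, and put $\rho=(m-m(0)-b_*^h)\widetilde\chi_h$. By Taylor's theorem, $h^{-\beta}\rho(h\,\cdot)$ has Hölder norm $\lesssim1$. So does $\rho$, and $\|\nabla\rho\|_\infty\lesssim h^{\beta-1}$.

With $e_i=Y_i-b_*^h(X_i)$, we have $g_e=(m(0)+\rho)f+f_U$ on the support of $\chi_h$. The term $m(0)f$ contributes nothing to the conditional mean of $\Psi(q;e)$.

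**Step 1: confounding.** By (3), (7) and $\langle F_j,W_qF_j\rangle=0$,
$$
\big(E\langle f_U,W_qf\rangle^2\big)^{1/2}\le L\sum_{j\ne j'}c_jc_{j'}\big(E\langle F_j,W_qF_{j'}\rangle^2\big)^{1/2}\lesssim\|\Lambda^{-\alpha}W_q\Lambda^{-\alpha}\|_{\rm HS}.
$$
Because $\mathcal R$ is geometric, the multiplier of $\partial_lK$ is $\lesssim|\mathcal R|^{-1}|\xi|^{1+2\gamma}$. It is supported in $\Omega=\{\tfrac12\min\mathcal R\le|\xi|\le2MR_n\}$. Lemma 2(b), with $R=\min\mathcal R$, gives
$$
\|\Lambda^{-\alpha}W_q\Lambda^{-\alpha}\|_{\rm HS}^2\lesssim\frac{h^k}{|\mathcal R|^2}\int_\Omega|\xi|^{2-2k}d\xi\lesssim\frac{h^k}{N_n}. \tag{9}
$$
Thus $h^{-k}\langle f_U,W_qf\rangle$ has root mean square $\lesssim r_n$.

**Step 2: approximation.** On $\mathcal P_{\rm lin}$, $\rho=0$. On $\mathcal P$, combine (8), Lemma 3, (6) and $\|u\|+\|v_lu\|\lesssim h^{k/2}$. For each $R\in\mathcal R$,
$$
h^{-k}E|\langle\rho f,W_{q,R}f\rangle|\lesssim h^{\beta-1}+R^{1+\gamma-\beta}\lesssim r_n.
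$$
The last bound uses $h^{\beta-1}=r_n$ and $R^{1+\gamma-\beta}=R^{1-k/2}R^{\alpha-\beta}\lesssim N_n^{-1/2}$.

**Step 3: sampling.** Let $V_i$ be $e_i$ or $b^h(X_i)$. Its conditional second moment is bounded on the support of $\chi_h$. Define $\Psi_R$ by using $W_{q,R}$ in place of $W_q$. Hoeffding's decomposition and $f\le L$ give
$$
h^{2k}\operatorname{Var}(\Psi_R|C)\lesssim\frac{\|W_{q,R}f\|^2+\|W_{q,R}g_V\|^2}{n}+\frac{\|W_{q,R}\|_{\rm HS}^2}{n^2}.
$$
For any $g$, we have $\|W_{q,R}g\|\lesssim R^{1+2\gamma}\sum_w\|\Pi_{R/2}(w_hg)\|$, where $w$ ranges over $\chi$ and the $\chi\partial_lq$. By (6) and Lemma 3, the first numerator therefore has expectation $\lesssim h^kR^{2+2\gamma}$. The second is $\lesssim h^k\|\nabla K_R\|^2\lesssim h^kR^{2+4\gamma+k}$. Since $n=R_n^{2\alpha}$,
$$
E\operatorname{Var}(\Psi_R|C)\lesssim h^{-k}R^{2-k}(R/R_n)^{2\alpha}.
$$
Averaging square roots over $\mathcal R$ yields $E\operatorname{Var}(\Psi|C)\lesssim r_n^2$. Steps 1–3 show that $E|\Psi(q;e)|\lesssim r_n$.

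**Step 4: relevance.** Put $\Gamma_R(q,b)=h^{-k}\langle b^hf,W_{q,R}f\rangle$. Expanding $b^h(x')$ about $x$ in (8) gives the exact formula
$$
\Gamma_R(q,b)=h^{-k}\sum_l\sum_{1\le|\nu|\le d}\frac{h^{1-|\nu|}}{\nu!}\Big\langle(\chi\partial^\nu b)_hf,\ \big((-z)^\nu\partial_lK_R\big)*\big((\chi\partial_lq)_hf\big)\Big\rangle. \tag{10}
$$
The multiplier of $(-z)^\nu\partial_lK_R$ is $\lesssim R^{2\gamma+1-|\nu|}$ and vanishes on $|\xi|<R/2$. By (6), each term has expected absolute value $\lesssim(hR)^{1-|\nu|}$. For $|\nu|\ge2$, this is $\lesssim R^{-1/2}$.

For $|\nu|=1$, the multipliers form the matrix $R^{2\gamma}J(\xi/R)$, where
$$
J(\xi)=a(\xi)I+\xi\,\nabla a(\xi)'.
$$
Since $a$ is radial, $J$ is symmetric. It is positive semidefinite on $|\xi|\le1$, equals $I$ on $1\le|\xi|\le M$, and is at least $-c_\eta I$ elsewhere. When $b=q$, the terms with $|\nu|=1$ thus sum to at least
$$
h^{-k}R^{2\gamma}\sum_l\big\{\|\Pi_R(v_lu)\|^2-(1+c_\eta)\|\Pi_{MR}(v_lu)\|^2\big\}.
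$$
If (4) holds at $R$ and $MR$, the choice of $M$ makes this at least $\|\chi\nabla q\|^2/(2L)$ for all $q$. These events hold for all $R\in\mathcal R$ with probability $1-O(1/\log n)$.

Let $\widehat\Gamma(q,b)=\Psi(q;b^h(X))$, and note that $\|\chi\nabla q\|$ is a norm on $\mathcal Q$. By Steps 3 and 4, with probability approaching one uniformly over $\mathcal M$,
$$
\widehat\Gamma(q,q)\ge\|\chi\nabla q\|^2/(4L)\quad\text{for all }q\in\mathcal Q.
$$
Equation (5) reads $\widehat\Gamma(q,\widehat b-b_*)=\Psi(q;e)$. Taking $q=\widehat b-b_*$ bounds the norm of $\widehat b-b_*$ by a multiple of the norm of the linear form $\Psi(\cdot;e)$. Markov's inequality completes the proof. ∎

### A.3 Proof of Lemma 1

Assumption 2(ii) follows from $|\langle\mu,\varphi\rangle|\le\|\mu\|_{(\alpha)}\|\varphi\|_{(-\alpha)}$ and the hypothesis on $V$.

Consider the quadratic form $Q(w)=h^{-k}R^{2\gamma}\|\Pi_R(w_hV)\|^2$ on $\mathcal W$. Its mean satisfies
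$$
EQ(w)\asymp h^{-k}R^{2\gamma}\|\Lambda^{-\alpha}w_h\Pi_R\|_{\rm HS}^2\asymp h^kR^{2\gamma}\int_{|\xi|\ge R}\int\frac{|\widehat w(h\zeta)|^2}{\langle\xi+\zeta\rangle^{2\alpha}}\,d\zeta\,d\xi.
$$
Lemma 2(a) bounds this above. Keeping only $|\zeta|\le1/h$ bounds it below by a multiple of $\int_{|\zeta|\le1}|\widehat w|^2$. The latter form is positive definite on $\mathcal W$ because $\widehat w$ is analytic. Hence $EQ(w)\asymp\|w\|^2$.

Let $\Sigma$ be the covariance operator of $\Pi_R(w_hV)$. By Gaussianity and Lemma 2(a),
$$
\operatorname{Var}Q(w)\le2h^{-2k}R^{4\gamma}\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma\lesssim(hR)^{-k}\le R^{-1/2}.
$$
Apply Chebyshev's inequality to a basis of $\mathcal W$ and its pairwise sums. It gives $\frac12EQ\le Q\le2EQ$ on $\mathcal W$ with probability $1-O(R^{-1/2})$.

Finally, Lemma 2(a) gives $h^{-k}R^{2\gamma}\|\Pi_R(w_h\mu)\|^2\lesssim(hR)^{-k}$, so adding $\mu$ is harmless for large $R$. Bounded $R$ is covered by increasing $L$. ∎

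### A.4 Proof of Theorem 1.2

We construct models in which changing $m$ amounts to rotating three Gaussian fields by an amount that depends on $x$.

Work on the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^k$, which contains $\{|x|\le2\}$, and define $\Lambda$ and the Sobolev norms by Fourier series. We use two standard facts. For functions supported in $\overline D$, the torus and Euclidean norms of order $-\alpha$ are equivalent. Also, $\|g\varphi\|_{(\pm\alpha)}\lesssim\|g\|_{(\alpha)}\|\varphi\|_{(\pm\alpha)}$ because $\alpha>k/2$.

Let $\omega$ be $\mathbb R^3$-valued white noise, and let $Z=(Z_{-1},Z_0,Z_1)=\Lambda^{-\alpha}\omega$. Its coordinates are independent and have continuous paths.

**Lemma 4.** *Let $O(x)$ be a smooth field of orthogonal $3\times3$ matrices. Let $\Delta=O-O_0$ for a constant matrix $O_0$, and put $\epsilon^2=N_n\|\Delta\|_{(1)}^2+\|\Delta\|_{(\alpha)}^2$. If $\epsilon$ is below a fixed positive constant, there is a field $\widetilde Z$ whose law is within total variation $\lesssim\epsilon$ of that of $Z$, and such that*
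$$
nE\|OZ-\widetilde Z\|^2\lesssim\epsilon^2.
$$

*Proof.* Let $\Theta=\Lambda^\alpha O\Lambda^{-\alpha}-O$. Its block from frequency $\xi$ to frequency $\xi+\zeta$ is
$$
\widehat\Delta(\zeta)\big(\langle\xi+\zeta\rangle^\alpha/\langle\xi\rangle^\alpha-1\big).
$$
Let $\mathsf P$ project on $|\xi|\le R_n$, and define $\widetilde Z=\Lambda^{-\alpha}(O+\Theta\mathsf P)\omega$.

The scalar factor in the block has absolute value $\lesssim|\zeta|/\langle\xi\rangle$ if $|\zeta|\le\langle\xi\rangle/2$, and $\lesssim(|\zeta|/\langle\xi\rangle)^\alpha$ otherwise. Hence
$$
\|\Theta\mathsf P\|_{\rm HS}^2\lesssim\|\Delta\|_{(1)}^2\sum_{|\xi|\le R_n}\langle\xi\rangle^{-2}+\|\Delta\|_{(\alpha)}^2\sum_\xi\langle\xi\rangle^{-2\alpha}\lesssim\epsilon^2.
$$
Now $(O+\Theta\mathsf P)\omega=(I+G)O\omega$, where $G=\Theta\mathsf PO'$ has finite rank and $O\omega$ is white noise. The map $I+G$ acts as the identity on the orthogonal complement of the ranges of $G$ and $G^*$.

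On the span of those ranges, let $s_j$ be the eigenvalues of $(I+G)(I+G)^*$. The Kullback–Leibler divergence from white noise is $\frac12\sum_j(s_j-1-\log s_j)$. This is $\lesssim\|G\|_{\rm HS}^2$ when $\|G\|_{\rm HS}\le1/2$. Pinsker's inequality gives the first claim.

For the second, $OZ-\widetilde Z=\Lambda^{-\alpha}\Theta(I-\mathsf P)\omega$, so
$$
E\|OZ-\widetilde Z\|^2\lesssim\sum_{|\xi|>R_n}\sum_\zeta|\widehat\Delta(\zeta)|^2\big(\langle\xi\rangle^{-\alpha}-\langle\xi+\zeta\rangle^{-\alpha}\big)^2.
$$
Terms with $|\zeta|\le\langle\xi\rangle/2$ contribute $\lesssim R_n^{k-2-2\alpha}\|\Delta\|_{(1)}^2$. The others have $|\zeta|>R_n/2$. Summing first over $\xi$, they contribute $\lesssim\sum_{|\zeta|>R_n/2}|\widehat\Delta(\zeta)|^2\lesssim R_n^{-2\alpha}\|\Delta\|_{(\alpha)}^2$. Multiply by $n=R_n^{2\alpha}$ and use $R_n^{k-2}\le N_n$. ∎

**The two models.** For $|t|\le1/20$ define
$$
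\pi_{\pm1}(t)=\tfrac13\mp t+2t^2,\qquad\pi_0(t)=\tfrac13-4t^2.
$$
These numbers exceed $1/4$ and satisfy
$$
\sum_s\pi_s=1,\qquad\sum_s(t+s/2)\pi_s=0,\qquad\sum_s(t+s/2)^2\pi_s=\tfrac16. \tag{11}
$$
Thus the vectors $(\sqrt{\pi_s})_s$ and $(\sqrt6\,(t+s/2)\sqrt{\pi_s})_s$ are orthonormal. Let $\mathsf O(t)$ have them as its first two rows and their cross product as its third.

Choose $\tau>0$ so that $\mathcal E=\{\max_s\tau\|Z_s\|_\infty\le1/4\}$ has probability at least $15/16$. The shock $C$ consists of $Z$, conditioned on $\mathcal E$, and an independent uniform sign $\sigma$. For a smooth $m$ with $|m|\le1/20$, put
$$
F_s=\pi_s(m)+\tau\sqrt{\pi_s(m)}\,Z_s.
$$
On $\mathcal E$ we have $\pi_s(m)/2\le F_s\le3\pi_s(m)/2$. Given $C$, let $(S_i,X_i)$ have density proportional to $F_s(x)$ on $\{-1,0,1\}\times D$. Let $Y_i\in\{-1,1\}$ have conditional mean $m(X_i)+\sigma S_i/2$. The random sign ensures $E[U_i|X_i]=0$.

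Fix a smooth $\psi$ supported in $\{|x|\le2\}$ with $\psi(x)=x_1$ on $D$. For a small constant $\delta>0$, we compare
$$
m^{(0)}=0\qquad\text{and}\qquad m^{(1)}=\delta r_nh\,\psi_h.
$$
Their slopes at zero differ by $\delta r_n$. For $\mathcal P$ we have $r_nh=h^\beta$, and for $\mathcal P_{\rm lin}$ the function $m^{(1)}$ is linear on $D$. In both cases its Hölder norm is $\lesssim\delta$.

For any fixed smooth $\Phi$ and $s\ge0$,
$$
\|\Phi(m^{(1)})-\Phi(0)\|_{(s)}\lesssim\delta r_nh^{1+k/2-s}. \tag{12}
$$
This follows by differentiation for integer $s$, and by interpolation otherwise. The right side equals $\delta N_n^{-1/2}$ at $s=1$ and is at most $\delta$ at $s=\alpha$.

**The models belong to $\mathcal M$.** Assumption 1 is immediate. The $F_s$ are independent because $\mathcal E$ is a product event. Equation (2) holds with $\lambda_s=1\{S_i=s\}/\int_DF_s$. The total mass $\bar F=\sum_s\int_DF_s$ lies in $[|D|/2,3|D|/2]$, and $E[\lambda_s|C]=1/\bar F$. This gives Assumption 2(iii).

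By (12), the functions $\pi_s(m)$ and $\pi_s(m)^{\pm1/2}$ have bounded norms of order $\alpha$. Before conditioning, each field $\sqrt{\pi_s(m)}Z_s$ therefore satisfies the hypothesis of Lemma 1, and so does their sum $V$. Conditioning on $\mathcal E$ multiplies second moments and failure probabilities by at most $16/15$. Since $f=(1+\tau V)/\bar F$, Assumptions 2(ii) and 3 hold with an $L$ that does not depend on $n$.

**The models are close.** Suppose $\sigma=1$, and put $z=\mathsf O(m)Z$. By (11), the density of $(X_i,Y_i)$ given $C$ is proportional to
$$
\sum_sF_s(x)\{1+y(m(x)+s/2)\}=1+\tau\{z_1(x)+yz_2(x)/\sqrt6\}. \tag{13}
$$
On $\mathcal E$, this lies in $[1/2,3/2]$.

For arbitrary $z\in L^2(\mathbb T;\mathbb R^3)$, truncate the right side of (13) to $[1/2,3/2]$ and normalize it to a probability $P_z$ on $D\times\{-1,1\}$. These densities are bounded below and are Lipschitz functions of $z$ in $L^2$. The Kullback–Leibler divergence between $P_z$ and $P_{\tilde z}$ is thus $\lesssim\|z-\tilde z\|^2$, and
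$$
\mathrm{TV}(P_z^n,P_{\tilde z}^n)\lesssim\sqrt n\,\|z-\tilde z\|.
$$

Apply Lemma 4 to $O=\mathsf O(m^{(1)})$. By (12), $\epsilon\lesssim\delta$. With expectations over the unconditioned field,
$$
\mathrm{TV}(EP_{OZ}^n,EP_Z^n)\le E\,\mathrm{TV}(P_{OZ}^n,P_{\widetilde Z}^n)+\mathrm{TV}(EP_{\widetilde Z}^n,EP_Z^n)\lesssim\delta.
$$
Choose $\delta$ so that this is at most $1/8$. The field $\mathsf O(0)Z$ has the law of $Z$, and conditioning on $\mathcal E$ changes each mixture by at most $1/16$. Given $\sigma=1$, the two distributions of the data are therefore within total variation $1/4$. Unconditionally they are within $5/8$.

Le Cam's two-point argument now shows that, under one of the models, any estimator errs by at least $\delta r_n/2$ with probability at least $(1-5/8)/2>1/6$. For $k=1$ we have $h=r_n=1$, so the models do not depend on $n$. ∎

**Examples for Remark 2.** With $\tau=0$, Assumptions 1 and 2 hold and (13) does not depend on $m$.

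For the other example, start from the model with $m=0$ and fix $\sigma=1$. Given a small linear $m$, replace $F_{\pm1}$ by $F_{\pm1}\mp m\sum_sF_s$, and give $Y_i$ conditional mean $m(X_i)+S_i/2$. The left side of (13) is unchanged, and every assumption except 2(i) continues to hold for large $L$.

### A.5 Proof of Proposition 1

Let $W_l$ be $W_q$ for $q(x)=x_l$. Now $g_Y=\sum_jm_jf_j$. Step 3 of Section A.2 still applies, because Lemma 3 holds pathwise with $\rho=m_j\widetilde\chi$. Hence
$$
\Psi(x_l;Y)=h^{-k}\sum_{j,j'}\langle m_jf_j,W_lf_{j'}\rangle+O_p(r_n).
$$

Suppose $j\ne j'$. Since $\beta>\alpha$, we have $\|m_j\widetilde\chi\|_{(\alpha)}\lesssim1$. Fourier inversion, the Cauchy–Schwarz inequality and (7) give
$$
E\langle m_jF_j,W_lF_{j'}\rangle^2\lesssim\int\langle\zeta\rangle^{-2\alpha}\|\Lambda^{-\alpha}e^{i\zeta\cdot x}W_l\Lambda^{-\alpha}\|_{\rm HS}^2\,d\zeta\lesssim\|\Lambda^{-\alpha}W_l\Lambda^{-\alpha}\|_{\rm HS}^2.
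$$
The last step uses $\int\langle\zeta\rangle^{-2\alpha}\langle\xi+\zeta\rangle^{-2\alpha}d\zeta\lesssim\langle\xi\rangle^{-2\alpha}$, which holds for $2\alpha>k$. By (9), these terms contribute $O_p(r_n)$.

For $j=j'$, expand $m_j$ at zero. The constant contributes zero. Terms of degrees $2,\dots,d$ form a function $b^h$ in which the coefficients of $b$ are $O(h)$, so they contribute $O_p(h)$ by (10). The remainder contributes $O_p(r_n)$ by Step 2.

The linear term contributes the $l$th entry of $\Gamma_j\nabla m_j(0)$, where
$$
\Gamma_j=\frac1{h^k|\mathcal R|}\sum_{R\in\mathcal R}R^{2\gamma}\int J(\xi/R)\,|\widehat{\chi_hf_j}(\xi)|^2d\xi
$$
and the Fourier transform is unitary. By Step 4, $\Gamma_j=O_p(1)$, and $\Gamma_j\ge\|\chi\|^2I/(2L)$ with probability approaching one.

The same argument, with a coordinate of $X_i$ in place of $Y_i$, shows that the matrix of system (5), normalized as in $\Psi$, is $\sum_j\Gamma_j+o_p(1)$. ∎

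### A.6 Proof of Proposition 2

Put $\delta=R^{-1/H}$ and $e_i=B(S_i)+\varepsilon_i$. For bounded $t$ supported in $\{1/2\le|\xi|\le2M\}$ and weights $w_{ij}$, define
$$
\mathcal U(t,w)=\frac1{\delta n(n-1)}\sum_{i\ne j}w_{ij}\int t(\xi)e^{\mathrm iR\xi\cdot(X_i-X_j)}d\xi.
$$
Symmetrization and integration by parts turn the estimating equation into
$$
\mathcal U(J,1)(\widehat\theta-\theta)=-R\,\mathcal U(\mathrm i\xi a,\ e_i-e_j). \tag{14}
$$

Let $\mathcal G$ be generated by $B$ and all $(S_i,\varepsilon_i)$. The right side of (14) has mean zero given $\mathcal G$, because $\xi a(\xi)$ is odd. For some $c>0$, rescaling $S_i-S_j$ by $\delta$ gives
$$
E\,\mathcal U(J,1)\to c\int J(\xi)|\xi|^{-1/H}d\xi=\frac cH\int a(\xi)\,\xi\xi'|\xi|^{-2-1/H}d\xi,
$$
which is positive definite.

Moreover, $E[\mathcal U(J,1)|\mathcal G]$ is a U-statistic with kernel $\lesssim\delta^{-1}\exp(-|(S_i-S_j)/\delta|^{2H}/8)$. Its variance is $\lesssim n^{-1}+(n^2\delta)^{-1}\to0$. It thus suffices to prove
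$$
E\operatorname{Var}(\mathcal U(t,w)|\mathcal G)\lesssim I_R\big(\tfrac{1+2\kappa}H\big)+(n\delta)^{-1}I_R\big(\tfrac1H\big) \tag{15}
$$
for $w_{ij}=e_i-e_j$, and for $w_{ij}=1$ with $\kappa=0$.

We use local nondeterminism of fractional Brownian motion (Berman (1973), Pitt (1978)). For a fixed number of ordered points $s_0<\dots<s_r$ and real $v_j$, it states that
$$
\operatorname{Var}\sum_jv_j\{A_1(s_j)-A_1(s_{j-1})\}\ge c_{r,H}\sum_jv_j^2(s_j-s_{j-1})^{2H},\qquad c_{r,H}>0.
$$

Consider two pairs of indices, with frequencies $\xi$ and $\tilde\xi$. Each pair determines an interval of $[0,1]$. The conditional covariance of the two exponentials is $e^{-V/2}-e^{-V_0/2}$. Here $V$ is the variance of the difference of the two phases, and $V_0$ is the sum of their variances.

Order the distinct endpoints. Let $g_j$ be the successive gaps, and let $Rv_j\in\mathbb R^k$ be the coefficient of the $j$th increment in the phase difference. Both $V$ and $V_0$ are $\gtrsim R^2\sum_j|v_j|^2g_j^{2H}$. For $V$, this is local nondeterminism. For $V_0$, it holds because $|v_j|\le4M$ and each gap with $v_j\ne0$ lies in one of the intervals. We also use
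$$
\int_0^1g^se^{-cR^2|v|^2g^{2H}}dg\lesssim\langle Rv\rangle^{-(1+s)/H},\qquad\delta^{1+s}\lesssim\langle R\zeta\rangle^{-(1+s)/H},
$$
valid for $s\ge0$ and $|\zeta|\le4M$.

*Four distinct indices, overlapping intervals.* Given the $S_i$, the expected product of weights has absolute value $\lesssim\sum_jg_j^{2\kappa}$. The outer gaps have $|v_j|\ge1/2$, and the middle gap has $v_2=\pm\xi\pm\tilde\xi$. Integrating over gaps and frequencies, and multiplying by $\delta^{-2}$, gives a contribution $\lesssim I_R((1+2\kappa)/H)$.

*Four distinct indices, disjoint intervals.* Now $v_2=0$, and the expected product of weights has absolute value $\lesssim(g_1+g_3)^{2\kappa}$. By the mean value theorem, the covariance bound gains a factor $|V-V_0|\lesssim R^2|\varrho|$, where
$$
\varrho=H(2H-1)\int_0^{g_1}\!\!\int_0^{g_3}(g_2+x+y)^{2H-2}\,dy\,dx.
$$
This vanishes for $H=1/2$. For $H<1/2$, we have $\int_0^\infty|\varrho|\,dg_2\lesssim(g_1+g_3)^{1+2H}$. The contribution is $\lesssim\delta^{1+2\kappa}\lesssim I_R((1+2\kappa)/H)$.

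*Shared indices.* The expected product of weights is bounded. A fraction $O(1/n)$ of the terms share one index. They have two gaps: one has $|v_j|\ge1/2$, and the other has $|v_j|\ge1/2$ or $v_j=\pm\xi\pm\tilde\xi$. They contribute $\lesssim(n\delta)^{-1}I_R(1/H)$. A fraction $O(1/n^2)$ share both indices and have one gap, with coefficient $\pm\xi\pm\tilde\xi$. They contribute $\lesssim(n\delta)^{-2}I_R(1/H)$.

Since $n\delta\ge1$, (15) follows. ∎
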